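\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\A}{\mathsf{A}}\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}\newcommand{\F}{\mathsf{F}}
\newcommand{\Gl}{\mathsf{G}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}\newcommand{\Rl}{\mathbin{\mathsf{R}}}
\newcommand{\AX}{\mathsf{AX}}\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AF}{\mathsf{AF}}\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AG}{\mathsf{AG}}\newcommand{\EG}{\mathsf{EG}}
\newcommand{\AU}{\mathsf{AU}}\newcommand{\AR}{\mathsf{AR}}
\newcommand{\B}{\mathcal{B}}\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\td}{\mathrm{td}}\newcommand{\acc}{\mathrm{acc}}
\newcommand{\cl}{\mathit{cl}}\newcommand{\Sone}{\mathsf{S}_1}
\newcommand{\NP}{\mathbf{NP}}\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXP}{\mathbf{EXP}}

\newtheorem{theorem}{Theorem}
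\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Eventualities as Memory: A Short Proof and a Correction of the
Complexity Classification of CTL Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
L\"uck classified the complexity of CTL satisfiability by temporal operators
and temporal depth, for every Boolean base that can express $x\land\neg y$.
We give a short proof of a corrected classification. The lower bounds for
$\AF$ rest on one formula that stores bits in pending eventualities.
The correction concerns the operator sets $\{\AF\}$ and $\{\AF,\AX\}$ at
unbounded depth. They were claimed to be PSPACE-complete, and we prove them
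EXP-complete. Hence the original statement holds if and only if
PSPACE equals EXP. All its other cases are proved as stated, including the
PSPACE-completeness of these two fragments at every fixed depth of at least two.
\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Satisfiability of the branching time logic CTL is EXP-complete
\cite{FL79,EH85}. To locate the cause of such hardness, one restricts the
Boolean connectives, the temporal operators or their nesting depth. This
has been done for propositional logic \cite{Lew79}, modal logic
\cite{Hal95,HSS10}, linear time \cite{SC85,DS02} and branching time
\cite{MMTV09}.

L\"uck \cite[Section~6]{Lue15} combined all three restrictions for CTL.
For connectives that can express $x\land\neg y$, his main result reads as
follows. Depth one is NP-complete. The operator $\AX$ alone is NP-complete at
each fixed depth and PSPACE-complete at unbounded depth. Every other non-empty
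operator set reaches its full complexity at depth two, namely PSPACE for
$\{\AG\}$, $\{\AF\}$ and $\{\AF,\AX\}$, and EXP for the rest. The upper bounds
hold for arbitrary connectives.

Most of the work in his proof goes into $\AF$. The lower bound lays out the
proof tree of a quantified Boolean formula as nested intervals on a path. It
needs six families of auxiliary propositions and a model built by repeated
subdivision. The upper bound goes through a normal form called a balloon model.

\bigskip
\noindent\textbf{Contribution.}
We replace the interval construction by two registers, one clock bit and the
axiom $\ell\leftrightarrow\AF(\ell\land e)$, which preserves a literal $\ell$
until the event $e$. PSPACE-hardness at depth two then takes a few lines. The
same registers give the four EXP-hardness results at depth two, with one model
and one correctness argument. The axiom develops L\"uck's idea of holding a
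value by a pending $\AF$, in particular his formula $\varphi_{\mathrm{keep}}$
for $\{\AG,\AF\}$.

We do not prove the classification exactly as published, because it implies
$\PSPACE=\EXP$. At unbounded depth, $\AF$ alone is EXP-hard
(Theorem~\ref{thm:afexp}). To our knowledge this is new.
Remark~\ref{rem:gap} identifies the step at which the balloon construction
fails. Its underlying picture, a path with side branches, does work at fixed
depth, where we give a direct proof. The result is the complete classification
in Theorem~\ref{thm:main}. Only its two corrected cases depend on
Theorem~\ref{thm:afexp}.

No result of \cite{Lue15} is assumed. The arguments for $\AG$, $\AX$ and depth
one are known ones in compact form, included for completeness. L\"uck's
separate bounds on model size and extent are not treated.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:frag} goes through
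the operator fragments, Section~\ref{sec:flat} treats depth one, and
Section~\ref{sec:clones} changes the Boolean base. Section~\ref{sec:summary}
assembles the classification.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Boolean functions}

A \emph{base} is a finite set $C$ of Boolean functions. Its \emph{clone} $[C]$
consists of the functions expressible by formulas over $C$. The clone generated
by $x\land\neg y$ is $\Sone$. The \emph{standard base} is
$\{\land,\lor,\neg\}$. Over it, $\to$, $\leftrightarrow$, $\top$ and $\bot$ are
abbreviations, and the arrows bind most weakly.

\subsection*{Computation Tree Logic and its syntactical fragments}

Let $T\subseteq\{\AX,\AF,\AG,\AU,\AR\}$. The formulas of $\B(C,T)$ are built
from propositions using the connectives in $C$, the operators in $T$ and their
respective duals $\EX,\EG,\EF,\mathsf{ER},\mathsf{EU}$. Formulas are strings,
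so subformulas are not shared. The \emph{temporal depth} $\td(\varphi)$ is the
nesting depth of temporal operators in $\varphi$, and $\B_k(C,T)$ is the part
of $\B(C,T)$ of depth at most $k$. We omit $C$ when it is the standard base.
The satisfiability problem of a fragment $\Phi$ is $\SAT(\Phi)$.

\subsection*{Kripke structures}

A \emph{structure} is a directed graph whose vertices, the \emph{worlds}, are
labeled with sets of propositions and have at least one successor each. A
\emph{$\psi$-world} is a world satisfying $\psi$. \emph{Paths}
$\pi=\pi[0],\pi[1],\ldots$ are infinite and \emph{walks} are finite. The
quantifiers $\A$ and $\E$ range over the paths from the current world. On a
path, $\X\psi$, $\F\psi$ and $\Gl\psi$ say that $\psi$ holds at $\pi[1]$, at
some $\pi[i]$ with $i\ge0$, and at all $\pi[i]$, respectively. The formula
$\psi\Un\xi$ says that $\xi$ holds somewhere and $\psi$ holds at all earlier
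positions, and $\psi\Rl\xi$ means $\neg(\neg\psi\Un\neg\xi)$. We often use
\emph{persistence}:
\[
 \text{if } u\vDash\AF\psi\land\neg\psi,
 \text{ then every successor of $u$ satisfies } \AF\psi .
\]

\subsection*{Complexity theory}

All reductions are logspace many-one. We use the following classical results.
\begin{itemize}
\item Propositional satisfiability is $\NP$-complete \cite{Coo71}, and truth of
prenex quantified Boolean formulas is $\PSPACE$-complete \cite{SM73}.
\item Alternating polynomial space equals $\EXP$ \cite{CKS81}.
\item Given an edge test, reachability in a graph on $\{0,1\}^N$ is decidable in
space $O(N^2)$ \cite{Sav70}.
\item Over the standard base, satisfiability is in $\EXP$ for CTL \cite{EH85}.
It is in $\PSPACE$ for the modal logics $\mathsf{S4}$ of reflexive transitive
frames and $\mathsf{KD}$ of serial frames (\cite{Lad77,HM92}; see
\cite[Theorem~2.5]{HSS10}).
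\item CTL model checking takes polynomial time \cite{CES86}. The algorithm
evaluates subformulas bottom-up, so it works for every base.
\end{itemize}

\section{Complexity of the temporal operator fragments}\label{sec:frag}

Lower bounds are proved over the standard base and transferred in
Section~\ref{sec:clones}. Like Fischer and Ladner \cite{FL79}, we start from
alternating machines, but we put their details into propositional formulas once
and for all. A similar formulation appears in \cite{HKMV15}.

Let $x$ and $y$ be $n$-tuples of propositions, $n\ge1$, and let
$\delta_1(x,y)$, $\delta_2(x,y)$ be propositional formulas. For
$s,s'\in\{0,1\}^n$, call $s'$ an \emph{$i$-successor} of $s$ if
$\delta_i(s,s')$ holds. A set $S$ of strings is \emph{closed} if each member has
a $1$-successor and a $2$-successor in $S$. Let $Z$ be the largest closed set.

\begin{lemma}\label{lem:machine}
Fix a problem in $\EXP$. From an instance one can compute in logspace
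propositional formulas $\delta_1,\delta_2,\acc(x)$ and a string $s_0$ such that
\begin{enumerate}[label=(\alph*)]
\item the instance is positive if and only if $s_0\in Z$;
\item every string satisfying $\acc$ is its own $1$- and $2$-successor, and
every infinite chain of successors from $s_0$ meets such a string.
\end{enumerate}
For a problem in $\PSPACE$ one can take $\delta_1=\delta_2$.
\end{lemma}
\begin{proof}
Take a polynomial-space alternating machine, deterministic in the $\PSPACE$
case. We may assume that all computations halt and that each non-halting
configuration has two next configurations, possibly equal. Encode
configurations cell by cell, so that a step is a conjunction of local
conditions. Let $s_0$ be the initial configuration, and let $\acc$ test for the
accepting state. Let $\delta_i$ say that $\acc(x)$ holds and $y=x$, or $x$ is
existential and $y$ is one of its next configurations, or $x$ is universal and
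$y$ is its $i$-th next configuration. Rejecting configurations have no
successors, so (b) holds. Induction over the finite computation tree gives (a).
\end{proof}

\subsection{The AF fragment}\label{sec:af}

We view $x$ and $y$ as \emph{registers}, with contents $x(u)$ and $y(u)$ at a
world $u$. One more proposition $c$ is the \emph{clock}. An edge is \emph{tame}
if it starts in a $\neg c$-world and preserves $x$, or starts in a $c$-world and
preserves $y$. Put $e_\ell:=c$ for the literals $\ell$ over $x$, and
$e_\ell:=\neg c$ for the literals over $y$. With $\ell$ ranging over all these
$4n$ literals, define
\[
 \kappa:=\bigwedge_\ell\bigl(\ell\leftrightarrow\AF(\ell\land e_\ell)\bigr).
\]

\begin{lemma}\label{lem:kappa}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\kappa$ entails $\AF c\land\AF\neg c$, and every edge between two
$\kappa$-worlds is tame.
\item Suppose that all edges are tame. If $u\vDash\AF c\land\AF\neg c$ and both
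registers are constant on some path from $u$, then $u\vDash\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each register has a true literal, which gives the first claim. If
$\ell\land\neg e_\ell$ holds at the start of the edge, then
$\AF(\ell\land e_\ell)$ persists to its end, where it implies $\ell$.

(b) If $\ell$ holds at $u$, then on every path it is preserved up to and
including the first $e_\ell$-world. Otherwise the path with constant registers
refutes $\AF(\ell\land e_\ell)$.
\end{proof}

Let $\mathcal K$ be the structure whose worlds are all valuations of $(c,x,y)$
and whose edges are all tame edges that flip $c$. By Lemma~\ref{lem:kappa}(b),
$\kappa$ holds everywhere in $\mathcal K$. Every sequence $s,s',s'',\ldots$ of
strings has a \emph{trace} in $\mathcal K$, the path
\[
 (0,s,s),\ (1,s,s'),\ (0,s',s'),\ (1,s',s''),\ \ldots
\]

\begin{theorem}\label{thm:afpspace}
$\SAT(\B_2(\AF))$ is $\PSPACE$-hard.
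\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:machine} with $\delta_1=\delta_2$. Then $s_0\in Z$ means
that an infinite chain of successors starts at $s_0$. Output
\[
 \neg c\land(x=s_0)\land
 \EG\bigl(\kappa\land(c\to\delta_1)\land(\neg c\to x=y)\bigr).
\]
If the chain exists, its trace witnesses this formula in $\mathcal K$.
Conversely, by Lemma~\ref{lem:kappa}(a), a path witnessing the $\EG$ has tame
edges and flips $c$ infinitely often. After a $\neg c$-world with $x=s$, the
next $c$-world still has $x=s$, so its register $y$ holds a successor $s'$ of
$s$. The next $\neg c$-world still has $y=s'$, and hence $x=s'$. Iterating gives
the chain.
\end{proof}

At unbounded depth we can also handle two different relations. We construct
formulas $g_k$ that check $2^k$ steps. The obvious recursion, ``$g_k$ now and
$g_k$ again later'', would double the length. Instead, an $\EG$ imposes a single
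nested eventuality twice. The first copy is forced to deliver $g_k$. The second
stays pending on the branches that $g_k$ uses, and delivers $g_k$ again at the
end of each.

\begin{theorem}\label{thm:afexp}
$\SAT(\B(\AF))$ is $\EXP$-hard.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:machine}. Take a fresh proposition $d$ (``dead'') and fresh
\emph{markers} $a_k,q_k$ for $0\le k<n$ and $b_k$ for $0\le k\le n$. Define
\begin{align*}
 \nu_k&:=\bigwedge_{k\le j<n}\neg a_j,
 \qquad\qquad \iota_k:=\kappa\land\neg c\land\neg d\land\nu_{k+1},\\
 \lambda&:=\EG\bigwedge_{k<n}(\AF a_k\lor\AF b_k\to\iota_k),\\
 H(e,\psi)&:=\AF e\land\EG\bigl(\AF e\to\kappa\land\nu_0\land(e\to\psi)\bigr).
\end{align*}
Here $\iota_k$ describes idling, $\lambda$ provides a path that idles while
pending eventualities are fulfilled, and $H$ performs half a step. Next, put
\begin{align*}
 g_0&:=\bigwedge_{i=1,2}H\bigl(c,\ \delta_i\land H(\neg c,\ (x=y)\land\lambda)\bigr),\\
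 \beta_k&:=\AF\bigl(b_k\land(d\lor g_k)\bigr),
 \qquad\qquad \alpha_k:=\AF\bigl(a_k\land(d\lor\beta_k)\bigr),\\
 g_{k+1}&:=\AF q_k\land\EG\bigl[(b_{k+1}\lor b_k\to\alpha_k)
 \land(q_k\to\neg\AF a_k)\land(\AF q_k\lor\AF b_k\to\iota_k)\bigr].
\end{align*}
The reduction outputs $\varphi:=(x=s_0)\land b_n\land g_n$. The formula
$g_{k+1}$ consists of exactly one copy of $g_k$ between a prefix and a suffix of
$O(n)$ symbols. So $\varphi$ has polynomial length and can be written in
logspace. The next two lemmas show that it is satisfiable exactly when
$s_0\in Z$.
\end{proof}

\begin{lemma}
If $\varphi$ is satisfiable, then $s_0\in Z$.
\end{lemma}
\begin{proof}
Let $Z_0:=\{0,1\}^n$, and let $Z_{m+1}$ consist of the strings with a
$1$-successor and a $2$-successor in $Z_m$. These sets decrease until they reach
$Z$, so $Z_{2^n}=Z$. In a model of $\varphi$, write $u\leadsto_k v$ if some walk
from $u$ to $v$ consists of $\nu_k$-worlds. We prove the following claim for all
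$m$ by induction on $k$. The case $k=n$, $m=0$ gives the lemma.

\begin{quote}
Let $u\vDash b_k\land g_k$. If $x(v)\in Z_m$ for every $\lambda$-world $v$ with
$u\leadsto_k v$, then $x(u)\in Z_{m+2^k}$.
\end{quote}

By persistence, $H(e,\psi)$ gives a walk of $(\kappa\land\nu_0)$-worlds that ends
at its first $e$-world, where $\psi$ holds. Its edges are tame. Thus $g_0$
gives, for each $i$, a $\lambda$-world $v$ with $u\leadsto_0v$ such that $x(v)$
is an $i$-successor of $x(u)$. This settles $k=0$.

For the step, note that $x$ is constant on every walk of $\iota_k$-worlds. We
also use the following fact.
\begin{itemize}
\item[$(*)$] If a path satisfies $\AF p\to\iota_k$ throughout and
$\AF(p\land(d\lor\psi))$ at its start, then it begins with a walk of
$\iota_k$-worlds that ends in a $(p\land\psi)$-world.
\end{itemize}
Indeed, the eventuality persists up to the first world that fulfills it. Up to
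and including that world it implies $\AF p$, hence $\iota_k$, hence $\neg d$.

Now let $u$ satisfy the hypotheses for $k+1$, and follow a path witnessing the
$\EG$ in $g_{k+1}$. As $\AF q_k$ persists, $\iota_k$ holds up to and including
the first $q_k$-world. The formula $\alpha_k$ holds at $u$, but fails at that
world because $\AF a_k$ does. So it is fulfilled on the way, at a $\neg d$-world,
which therefore satisfies $\beta_k$. From there $(*)$ leads along the same path
to a $(b_k\land g_k)$-world $u'$, where the $\EG$ imposes $\alpha_k$ again. Thus
\[
 u\leadsto_{k+1}u',\qquad x(u')=x(u),\qquad u'\vDash b_k\land g_k\land\alpha_k .
\]

Consider any $\lambda$-world $v$ with $u'\leadsto_kv$. The walk avoids $a_k$, so
$\alpha_k$ persists to $v$. Apply $(*)$ twice on a path witnessing $\lambda$,
first to $\alpha_k$ and then to $\beta_k$. This gives a $(b_k\land g_k)$-world
$v'$ with $v\leadsto_{k+1}v'$ and $x(v')=x(v)$. Every $\lambda$-world $v''$ with
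$v'\leadsto_kv''$ satisfies $u\leadsto_{k+1}v''$, so $x(v'')\in Z_m$. The
induction hypothesis at $v'$ gives $x(v)=x(v')\in Z_{m+2^k}$. As $v$ was
arbitrary, the induction hypothesis at $u'$ gives
$x(u)=x(u')\in Z_{m+2^{k+1}}$.
\end{proof}

\begin{lemma}
If $s_0\in Z$, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
The model follows a schedule $\sigma_n$. With $\circ$ a blank letter, define the
words
\[
 \sigma_0:=b_0\,c\,{\circ},\qquad
 \sigma_{k+1}:=b_{k+1}\,a_k\,q_k\,\sigma_k\,a_k\,\sigma_k .
\]
Each copy of $\sigma_{k+1}$ in $\sigma_n$ makes markers \emph{pending} at its
positions as follows. The contributions of nested copies accumulate.
\[
\begin{array}{l|cccccc}
 \text{part of }\sigma_{k+1}&b_{k+1}&a_k&q_k&\sigma_k&a_k&\sigma_k\\\hline
 \text{pending}&a_k,q_k&q_k,b_k&b_k&a_k&b_k&\text{none}
\end{array}
\]

The \emph{live} worlds are the triples $(t,s,s')$ with $t$ a position of
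$\sigma_n$ and $s,s'\in Z$. Such a world has $x=s$ and $y=s'$. Its only other
true proposition is the letter at $t$, if that is not blank. Include all tame
edges from position $t$ to position $t+1$. If the letter at $t$ is $b_0$, also
include all tame edges to position $t+2$; these skip the letter $c$. Finally,
give each live world an edge to its own \emph{sink}, a world whose only successor
is itself. The sink has the same registers and the opposite clock value, and it
carries $d$ and the markers pending at $t$.

All edges are tame and every path ends in a sink. So the clock changes on every
path from a live world, and Lemma~\ref{lem:kappa}(b) gives $\kappa$ at all live
worlds. Moreover, for a marker $p$:
\begin{itemize}
\item[$(**)$] A live world satisfies $\AF p$ if and only if $p$ is its letter or
is pending there.
\end{itemize}
For if neither is the case, the sink refutes $\AF p$. Conversely, the table shows
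that a pending marker is true or still pending at every successor.

\emph{All $\circ$-worlds satisfy $\lambda$.} Keep both registers, follow the
schedule to its end while skipping every $c$, and enter the last sink, which has
no markers. By $(**)$, a live world satisfying $\AF a_k\lor\AF b_k$ with $k<n$
lies in a copy of $\sigma_{k+1}$. That word has no letter $a_j$ with $j>k$, so on
our path such a world satisfies $\iota_k$.

\emph{All live $b_k$-worlds satisfy $g_k$.} Let $k=0$, let the world be
$(t,s,\cdot)$, and let $s'\in Z$ be an $i$-successor of $s$. The outer $H$ is
witnessed by moving to $(t+1,s,s')$ and then to its sink, where $\AF c$ fails.
The inner $H$ is witnessed by moving from $(t+1,s,s')$ to $(t+2,s',s')$ and then
to its sink, where $\AF\neg c$ fails.

Assume the assertion for $k$. Then $\beta_k$ is equivalent to $\AF b_k$ in this
structure, so it holds at every live $a_k$-world by $(**)$. Hence $\alpha_k$ is
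equivalent to $\AF a_k$. From a live $b_{k+1}$-world, walk along the four letters
$b_{k+1}\,a_k\,q_k\,b_k$ and enter the sink. All four live worlds satisfy
$\iota_k$. By $(**)$, $\AF a_k$ holds at the first and fourth and fails at the
third. The sink carries none of $b_{k+1},b_k,q_k$. So this path witnesses the
$\EG$ in $g_{k+1}$. Also $\AF q_k$ holds at its start, which completes the
induction.

In particular, $\varphi$ holds at the first position with $x=y=s_0$.
\end{proof}

\subsection{The AG fragment}

This subsection and the next use the tree construction of Ladner \cite{Lad77};
see also \cite{HM92,Hal95}. Fix a closed quantified Boolean formula
$Q_1x_1\cdots Q_nx_n\,\psi$. Let $\star_i$ be $\land$ if $Q_i=\forall$, and
$\lor$ otherwise. If the formula is true, the partial assignments that follow a
winning strategy form its \emph{strategy tree}. We make this a structure by
setting unassigned variables to false and adding loops at the leaves.

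\begin{theorem}\label{thm:ag}
$\SAT(\B_2(\AG))$ is $\PSPACE$-hard.
\end{theorem}
\begin{proof}
Output $p_0\land\AG\bigl((p_n\to\psi)\land\bigwedge_{i=1}^n\gamma_i\bigr)$, where
\[
 \gamma_i:=\bigl(p_{i-1}\to\EF(p_i\land x_i)\star_i\EF(p_i\land\neg x_i)\bigr)
 \land(p_i\to\AG x_i\lor\AG\neg x_i).
\]
A strategy tree with $p_i$ true on level $i$ is a model. Conversely, in any model
let $u$ be a reachable $p_i$-world such that $x_1,\ldots,x_i$ are constant on the
worlds reachable from $u$. Then their values satisfy
$Q_{i+1}x_{i+1}\cdots Q_nx_n\,\psi$. This follows by downward induction on $i$,
since $\gamma_{i+1}$ supplies such worlds for one or both values of $x_{i+1}$, as
$Q_{i+1}$ requires. Now take $i=0$.
\end{proof}

\subsection{The AX fragment}

\begin{theorem}\label{thm:ax}
$\SAT(\B(\AX))$ is $\PSPACE$-hard.
\end{theorem}
\begin{proof}
Output
\[
 \AX^n\psi\land\bigwedge_{i=1}^n
 \AX^{i-1}\bigl(\EX\,\AX^{n-i}x_i\star_i\EX\,\AX^{n-i}\neg x_i\bigr).
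\]
A strategy tree is a model. For the converse, use the same induction for the
worlds $u$ reachable in exactly $i$ steps such that $x_1,\ldots,x_i$ are constant
on the worlds exactly $n-i$ steps after $u$.
\end{proof}

\begin{proposition}\label{prop:axnp}
$\SAT(\B_k(C,\AX))\in\NP$ for every base $C$ and every fixed $k$.
\end{proposition}
\begin{proof}
Unravel a model of $\varphi$ to depth $k$ and add loops at the leaves. At each
inner node keep one child for each subformula and each truth value that it takes
at a successor in the original model. This leaves a model of size
$|\varphi|^{O(k)}$, which can be guessed and checked.
\end{proof}

\subsection{The AF AX fragment}

Fix any base $C$ and $\varphi\in\B(C,\{\AF,\AX\})$. We search for one path of a
model at a time and treat its side branches recursively. A weight bounds the
depth of the recursion.

Let $\cl$ consist of the subformulas of $\EX\varphi$ and their negations, and let
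$N:=|\cl|$. Here a negation is absorbed into a leading connective, or moved inside
a leading temporal operator by duality.

\begin{definition}[Tasks, labels and runs]
A \emph{task} is a set $\Delta=\Gamma\cup\{\varepsilon\}\subseteq\cl$, where
$\Gamma$ consists of $\AX$- and $\AF$-formulas and $\varepsilon$ is an $\EX$- or
$\EG$-formula. Its \emph{weight} is
$\|\Delta\|:=\sum_{\psi\in\Delta}(N+1)^{\td(\psi)}$. The set
$\Delta^\downarrow$ results from deleting one leading $\AX$ or $\EX$ from each
member that has one. The task is \emph{solvable} if $\Delta^\downarrow$ is
satisfiable.

A \emph{label} is a set $L\subseteq\cl$ that contains no proposition together with
its negation and has two closure properties. With $\EG\psi$ it contains $\psi$.
With a Boolean combination $f(\psi_1,\ldots,\psi_r)$ it contains $\psi_j$ or
$\neg\psi_j$ for each $j$, with signs that make $f$ true. Let $O(L)$, the
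\emph{open} formulas of $L$, consist of its $\AX$-formulas and those
$\AF\psi\in L$ with $\psi\notin L$. The \emph{tasks of $L$} are the sets
$O(L)\cup\{\varepsilon'\}$ for the $\EX$- and $\EG$-formulas
$\varepsilon'\in L$.

A \emph{run} for $\Gamma\cup\{\varepsilon\}$ is a sequence of labels
$L_0,L_1,\ldots$ such that
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\Gamma^\downarrow\subseteq L_0$, and $O(L_i)^\downarrow\subseteq L_{i+1}$
for all $i$;
\item $\psi\in L_0$ if $\varepsilon=\EX\psi$, and $\psi\in L_i$ for all $i$ if
$\varepsilon=\EG\psi$;
\item each $\AF$-formula is missing from $O(L_i)$ for infinitely many $i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:run}
A task $\Delta$ is solvable if and only if it has a run in which every task of
every label is solvable and has smaller weight than $\Delta$.
\end{lemma}
\begin{proof}
Given such a run, form a path $u_0,u_1,\ldots$ in which $u_i$ carries the
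propositions in $L_i$. For each task $\Delta'$ of $L_i$, add an edge from $u_i$ to
the root of a disjoint model of $(\Delta')^\downarrow$. By induction on formulas,
every member of $L_i$ holds at $u_i$. Literals and Boolean combinations are
covered by the definition of a label. The attached models witness $\EX$ and
$\EG$, and together with (R1) they give $\AX$. If $\AF\psi\in L_i$, then by (R1)
and (R3) it stays open until some $L_j$, $j\ge i$, contains $\psi$. A path from
$u_i$ either reaches $u_j$ or leaves earlier into a model of $\AF\psi$. This
completes the induction, and (R1) and (R2) give $u_0\vDash\Delta^\downarrow$.

Conversely, let $\pi$ be a path from a world satisfying $\Delta^\downarrow$,
chosen to witness $\varepsilon$ if that is an $\EG$-formula. For $i\ge-1$, let
$P_i$ consist of those $\AF\psi\in\Delta$ for which $\psi$ is false at all of
$\pi[0],\ldots,\pi[i]$. Let $d_i$ be the largest temporal depth in
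$\Delta\setminus P_i$. This set contains $\varepsilon$, and $d_i$ is
non-decreasing. For $i\ge0$ put
\[
 L_i:=P_{i-1}\cup\{\psi\in\cl\mid\td(\psi)<d_i\text{ and }\pi[i]\vDash\psi\}.
\]
This is a label, and all its members hold at $\pi[i]$. The choice of $d_i$ gives
$\Gamma^\downarrow\subseteq L_0$ and (R2).

If $\AF\psi\in L_i$ and $\pi[i]\vDash\psi$, then $\AF\psi\notin P_i$, so
$\td(\psi)<d_i$ and $\psi\in L_i$. Thus every $\AF$-formula in $O(L_i)$ is true
but not fulfilled at $\pi[i]$, which gives (R3). It also follows that
$O(L_i)^\downarrow$ holds at all successors of $\pi[i]$, and that each member of
$O(L_i)$ lies in $P_i$ or has depth below $d_i$. This gives the rest of (R1).
Each task $\Delta'$ of $L_i$ is solved by a successor of $\pi[i]$, and
\[
 \|\Delta'\|\le\|P_i\|+N(N+1)^{d_i-1}<\|P_i\|+(N+1)^{d_i}\le\|\Delta\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:afax}
$\SAT(\B_k(C,\{\AF,\AX\}))\in\PSPACE$ for every base $C$ and every fixed $k$.
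\end{theorem}
\begin{proof}
The formula $\varphi$ is satisfiable if and only if the task $\{\EX\varphi\}$ is
solvable. To decide a task $\Delta=\Gamma\cup\{\varepsilon\}$, consider the graph
of those labels whose tasks are all lighter than $\Delta$ and solvable, and which
contain $\psi$ if $\varepsilon=\EG\psi$. It has an edge from $L$ to $L'$ if
$O(L)^\downarrow\subseteq L'$. Vertices are recognized by recursive calls on
lighter tasks.

By Lemma~\ref{lem:run}, we must test whether some admissible first label reaches
a strongly connected component that contains a cycle and, for each $\AF$-formula,
a label in which it is not open. Enumerating labels and testing reachability
takes space $O(N^2)$, apart from the recursive calls. The recursion depth is at
most $\|\{\EX\varphi\}\|\le(N+1)^{k+1}$.
\end{proof}

\begin{remark}\label{rem:gap}
The Balloon Lemma of \cite[Section~3.4]{Lue15} would give a linear recursion depth
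regardless of $k$. Its proof takes a condition (Q7) to hold without loss of
generality: where $\AF\psi$ is required but not fulfilled, no temporal subformula
of $\psi$ is required. This cannot always be arranged, even if each temporal
subformula occurs once. Let $\alpha:=\AF(a\land\AX\,\EX p)$ and consider
\[
 r\land\AX(r\land\neg a)\land\EX\,\EG\neg a\land\EG(r\to\alpha).
\]
For a model, give a root labeled $\{p,r,a\}$ two successors labeled $\{p,r\}$. Let
one loop, and let the other lead to a loop labeled $\{p,a\}$. In every model, some
path avoids $a$ after the root, so $\alpha$ must be fulfilled at the root. Hence
$\EX p$ is required at the second world of the path witnessing the last conjunct.
But $\alpha$ is also required there, and is not fulfilled.
Theorem~\ref{thm:afexp} iterates this effect.
\end{remark}

\subsection{Hard fragments}

\begin{theorem}\label{thm:hard}
$\SAT(\B_2(T))$ is $\EXP$-hard if $T$ is $\{\AG,\AX\}$, $\{\AR\}$, $\{\AG,\AF\}$
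or $\{\AU\}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:machine}, and let a fresh proposition $r$ mark the relevant
worlds. Choose formulas according to $T$:
\[
\begin{array}{lll}
 \toprule
 T&\mathrm{keep}&\mathrm{go}(e,\eta)\\\midrule
 \{\AG,\AX\}&\bigwedge_\ell(\ell\land\neg e_\ell\to\AX\ell)&\EX(r\land e\land\eta)\\[2pt]
 \{\AR\}&\bigwedge_\ell(\ell\to\A[e_\ell\Rl\ell])&\E[(r\land\neg e)\Un(r\land e\land\eta)]\\[2pt]
 \{\AG,\AF\},\ \{\AU\}&\kappa&\EG(r\land(e\to\eta))\\\bottomrule
\end{array}
\]
Let $(e,\eta)$ range over $(c,\delta_1)$, $(c,\delta_2)$ and $(\neg c,\,x=y)$, and
put
\[
 \chi:=\mathrm{keep}\land\bigwedge_{(e,\eta)}
 \bigl(r\land\neg e\to\mathrm{go}(e,\eta)\bigr),
 \qquad h:=\neg r\lor(\neg c\land\acc(x)).
\]
Let $\omega:=\A[\chi\Un(\chi\land h)]$ if $T=\{\AU\}$, and $\omega:=\AG\chi$
otherwise. Output
\[
 \omega\land r\land\neg c\land(x=s_0).
\]
This can be written in $\B_2(T)$, because $\AG\psi\equiv\A[\bot\Rl\psi]$ and
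$\AF\psi\equiv\A[\top\Un\psi]$.

Suppose $s_0\in Z$. In $\mathcal K$, make $r$ true at the worlds $(0,s,s)$ with
$s\in Z$, and at the worlds $(1,s,s')$ where $s,s'\in Z$ and $s'$ is a $1$- or
$2$-successor of $s$. All three keep formulas hold everywhere. The trace of a
chain of $i$-successors inside $Z$ witnesses $\mathrm{go}(c,\delta_i)$ at
$(0,s,s)$. To witness $\mathrm{go}(\neg c,\,x=y)$ at $(1,s,s')$, move to
$(0,s',s')$ and follow such a trace. So $\chi$ holds everywhere. A path from
$(0,s_0,s_0)$ either leaves $r$ or is the trace of a chain of successors. By
Lemma~\ref{lem:machine}(b) it meets $h$. Hence the output holds at
$(0,s_0,s_0)$.

Conversely, take any model. Three facts hold in all four cases, using
Lemma~\ref{lem:kappa}(a) for the last row of the table.
\begin{enumerate}[label=(\roman*)]
\item $\omega$ entails $\chi$, and passes from a $\neg h$-world to all its
successors.
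\item Edges between $\chi$-worlds are tame.
\item For each pair $(e,\eta)$, every $(\chi\land r\land\neg e)$-world starts a
walk of $r$-worlds that ends at its first $e$-world, where $\eta$ holds.
\end{enumerate}
Let $S:=\{x(u)\mid u\vDash\omega\land r\land\neg c\}$. It contains $s_0$, so it
suffices to show that it is closed. Let $s=x(u)$ for such a world $u$. If
$\acc(s)$ holds, then $s$ is its own $1$- and $2$-successor. Otherwise follow the
walk for $(c,\delta_i)$ from $u$. Step by step, $h$ is false, and (i) and (ii)
preserve $\omega$ and $x=s$. At the end, $y$ holds an $i$-successor $s'$ of $s$.
Continue with the walk for $(\neg c,\,x=y)$. Here $h$ is false before the last
world, so $\omega$ and $y=s'$ are preserved. The last world shows that $s'\in S$.
\end{proof}

\section{Flat CTL}\label{sec:flat}

At depth one, it is enough to keep a few worlds on a few paths, as in
\cite[Section~4]{Lue15}.

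\begin{theorem}\label{thm:flat}
$\SAT(\B_1(C,T))\in\NP$ for every base $C$ and every $T$.
\end{theorem}
\begin{proof}
Take a model of $\varphi$. For each subformula $\A\psi$ or $\E\psi$, and each
truth value that $\psi$ takes on a path from the root, choose one such path.
Choose at least one path in total. On each, keep positions $0$ and $1$. For every
argument of a temporal operator, also keep the first position where it is true and
the first where it is false, if these exist. Join copies of the kept positions in
order, and add a loop at the last.

The arguments are propositional. So the truth of each $\psi$ on a path depends only
on position $1$ and on the existence and relative order of these first positions,
and it is preserved. Identifying the roots of the shortened paths gives a model of
size $O(|\varphi|^2)$, which can be guessed and checked.
\end{proof}

\section{Restricted Boolean clones}\label{sec:clones}

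For lower bounds we follow Lewis \cite{Lew79}, who expresses the standard
connectives without repeating arguments and simulates the constant $1$ by a fresh
proposition $t$. We cannot make $t$ true in all worlds. So we simulate $1$ by a
formula that is true whenever one of the arguments is.

\begin{lemma}\label{lem:lower}
Let $\Sone\subseteq[C]$. Theorems~\ref{thm:afpspace}, \ref{thm:afexp},
\ref{thm:ag}, \ref{thm:ax} and~\ref{thm:hard}, and the $\NP$-hardness of
propositional satisfiability, also hold over $C$.
\end{lemma}
\begin{proof}
Since $x\land\neg y$ is neither monotone nor affine, $C$ contains a non-monotone
function and a non-affine function. Fixing all but one argument of the former
suitably gives negation. In the polynomial of the latter over $\mathbb F_2$,
choose a monomial of least degree among those of degree at least two. Set the
variables outside it to $0$, and all but two of its variables to $1$. What remains
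is a conjunction, up to negating inputs and output. So $\neg,\land,\lor$ have
fixed formulas over $C\cup\{0,1\}$ in which each argument occurs once. The
constant $0$ is expressible over $C$ as $t\land\neg t$. If $f(0,\ldots,0)=1$ for
some $f\in C$, then $1$ is expressible too, and substitution finishes the proof.

Assume therefore that $f(0,\ldots,0)=0$ for all $f\in C$. Put the output $\varphi$
of the reduction in negation normal form. This increases its length only linearly,
because we applied $\leftrightarrow$ only to formulas of bounded size. Let
$\hat\psi$ result from $\psi$ by replacing each literal $\ell$ by $t\land\ell$.
Then $\hat\varphi$ entails $\varphi$ by monotonicity, and the two agree when $t$
is true everywhere. So they are equisatisfiable.

It remains to write $\hat\varphi$ over $C$. Both $t\land\neg p$ and
$t\land p\equiv t\land\neg(t\land\neg p)$ are expressible. For a conjunction or
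disjunction $\psi$ in $\varphi$ with arguments $\psi_1,\psi_2$, choose $\tau$ by
the first case that applies:
\[
\tau:=\begin{cases}
 t&\text{if $\psi$ is propositional, or $T$ is $\{\AU\}$ or $\{\AR\}$,}\\
 \AF t&\text{if $T=\{\AF\}$,}\\
 \EF t&\text{if $\AG\in T$,}\\
 \EX^{\td(\psi)}t&\text{if $T=\{\AX\}$.}
\end{cases}
\]
Both $\hat\psi_1$ and $\hat\psi_2$ entail $\tau$. In the first three cases, $t$
entails $\tau$, and entailing $\tau$ is preserved by $\land$, $\lor$ and the
operators occurring in $\psi$. In the last case, every proposition in the formula
of Theorem~\ref{thm:ax} lies under exactly $n$ operators, so the same induction
applies level by level.

Now write the connective of $\psi$ by its fixed formula, with $\tau$ in place of
$1$. Where $\tau$ is true, this gives the right value. Where $\tau$ is false, all
inputs are $0$, so it gives $0$, which is again right. The translation is a local
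substitution computable in logspace. It stays within the operators of $T$ and
their duals, and preserves the temporal depth.
\end{proof}

For upper bounds we name subformulas, as in \cite[Theorem~3.6]{HSS10} and
\cite[Section~5]{Lue15}.

\begin{lemma}\label{lem:upper}
For every base $C$ and every $T$, $\SAT(\B(C,T))$ is in $\EXP$. It is in $\PSPACE$
if $T$ is $\{\AG\}$ or $\{\AX\}$.
\end{lemma}
\begin{proof}
Give each compound subformula $\psi$ of $\varphi$ a fresh name $p_\psi$, and let
propositions name themselves. Let $D$ be the conjunction of the formulas
$p_\psi\leftrightarrow o(p_{\psi_1},\ldots,p_{\psi_r})$ for
$\psi=o(\psi_1,\ldots,\psi_r)$, with each connective of $C$ written over the
standard base. Then $\varphi$ is equisatisfiable with $p_\varphi\land\AG D$, since
by induction $\AG D$ makes $p_\psi$ and $\psi$ agree at all reachable worlds. This
gives the $\EXP$ bound. For $T=\{\AG\}$ it is a reduction to $\mathsf{S4}$,
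because $\AG$ is the box of the reflexive transitive closure.

For $T=\{\AX\}$, use the $\mathsf{KD}$-formula
$p_\varphi\land\bigwedge_{j=0}^{\td(\varphi)}\AX^jD$. It makes $p_\psi$ and $\psi$
agree within $\td(\varphi)-\td(\psi)$ steps of the root.
\end{proof}

\section{Summary and conclusion}\label{sec:summary}

\begin{theorem}\label{thm:main}
Let $C$ be a base with $\Sone\subseteq[C]$, let
$\emptyset\ne T\subseteq\{\AX,\AF,\AG,\AU,\AR\}$, and fix $k\ge2$. Satisfiability
is complete for the following classes under logspace reductions.
\[
\begin{array}{llll}
 \toprule
 T&\B_1(C,T)&\B_k(C,T)&\B(C,T)\\\midrule
 \{\AX\}&\NP&\NP&\PSPACE\\
 \{\AG\}&\NP&\PSPACE&\PSPACE\\
 \{\AF\},\ \{\AF,\AX\}&\NP&\PSPACE&\EXP\\
 \text{all others}&\NP&\EXP&\EXP\\\bottomrule
\end{array}
\]
The upper bounds hold for every base $C$.
\end{theorem}
\begin{proof}
The $\NP$ upper bounds are Theorem~\ref{thm:flat} and
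Proposition~\ref{prop:axnp}. The other upper bounds are Theorem~\ref{thm:afax} and
Lemma~\ref{lem:upper}. Over the standard base, $\NP$-hardness is inherited from
propositional logic. $\PSPACE$-hardness follows from
Theorems~\ref{thm:afpspace}, \ref{thm:ag} and~\ref{thm:ax}. $\EXP$-hardness in the
third row is Theorem~\ref{thm:afexp}, and every $T$ in the last row contains one
of the four sets of Theorem~\ref{thm:hard}. Lemma~\ref{lem:lower} carries all
lower bounds over to $C$.
\end{proof}

The table differs from that of \cite{Lue15} only in the last entry of the third
row. Comparing the last two columns settles his remaining assertion, the collapse
to depth two.

\begin{corollary}
Let $\Sone\subseteq[C]$. If $T\not\subseteq\{\AF,\AX\}$, then $\SAT(\B(C,T))$ is
logspace-equivalent to $\SAT(\B_2(C,T))$. If $T$ is $\{\AF\}$ or $\{\AF,\AX\}$,
then this equivalence holds if and only if $\PSPACE=\EXP$, and so does the
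membership of $\SAT(\B(C,T))$ in $\PSPACE$.
\end{corollary}

\subsection*{Conclusion}

A pending $\AF$ passes to every successor. It can therefore carry a bit, which
gives the short lower bounds at depth two. It can also carry a whole formula,
which lets nested eventualities take the place of $\AG$ for exponentially many
steps. For this reason the fragments $\{\AF\}$ and $\{\AF,\AX\}$ pass through all
three of NP, PSPACE and EXP as the depth restriction is lifted.

\end{document}
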